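# Agnostic Selective Classification of Smooth Boundaries under a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier tracks a hypothesis class if, on the region it accepts, its risk equals that of the best hypothesis in the class. We determine the optimal exponent of the rejected mass for decision boundaries with $\alpha$ bounded derivatives in $d<\alpha$ variables. The inputs are uniform, and tracking must hold with high probability for every label distribution. The rejected mass is measured on well-specified problems whose boundary uses at most half of the smoothness bound. Under bounded noise the optimal rate is $\Theta((\ln m/m)^{\alpha/(\alpha+d)})$, polynomially faster than the bound based on the disagreement coefficient. If we keep only the hypotheses that label at most half of the domain positive, the optimal rate on the *same* problems becomes $m^{-(\alpha/(\alpha+d))^2+o(1)}$. Thus one linear constraint squares the exponent, and no strategy can then improve on the exponent obtained from the disagreement coefficient. We also find both exponents when the label margin vanishes polynomially at the boundary, and we prove a similar separation for $N$ group-specific thresholds.

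## 1 Introduction

Can deleting hypotheses from a class force a classifier to abstain more often? The usual analysis suggests that it cannot. El-Yaniv and Wiener [1] showed how to match the risk of the best hypothesis by rejecting every point on which two low-error hypotheses disagree. For a $(\beta,B)$-Bernstein problem their rejected mass is of order $B\theta m^{-\beta/2}$, up to logarithms and a factor depending on the VC dimension, where $\theta$ is the disagreement coefficient. None of these quantities increases when we pass to a subclass that retains the best hypothesis.

At the end of their analysis they announce an extension to the smooth classes of Wang [2], whose disagreement coefficient grows polynomially at small scales. We ask how far such an extension can go. We work with uniform inputs and boundaries having $\alpha$ bounded derivatives in $d<\alpha$ variables, and write $\rho=d/\alpha$. As in [1], the risk guarantee makes no assumption on the labels, and a noise condition enters only the coverage guarantee. Our condition is that the Bayes boundary lies well inside the smoothness ball, and that the label margin grows at least like the $\kappa$-th power of the distance from it. This gives $\beta=1/(1+\kappa)$.

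The answer depends on whether the hypotheses obey a *budget*, meaning that they label at most half of the domain positive. The table lists exponents $e$ for which the rejected mass is $m^{-e+o(1)}$.

| | exponent | $\alpha=2,\ d=1,\ \kappa=0$ |
|---|---|---|
| argument of [1] with Wang's coefficient | $1/[2(1+\rho)(1+\kappa)]$ | $1/3$ |
| the same with a localized error bound | $1/[(1+\rho)(1+\rho+2\kappa)]$ | $4/9$ |
| **optimal, no budget** | $1/[1+\rho+2\kappa]$ | $2/3$ |
| **optimal, with budget** | $1/[(1+\rho)^2+2\kappa]$ | $4/9$ |

The last two rows concern the same distributions and the same best hypothesis. Under bounded noise ($\kappa=0$), the disagreement coefficient is unnecessary for the larger class and must be paid in full for the smaller one. For $\kappa>0$ the disagreement bound is polynomially loose for both.

The reason for the lower bound is as follows. Many small regions next to the boundary may favor the positive label without any of them being detectable. A hypothesis that serves them must recover its budget elsewhere, and it can recover the whole amount with one tall spike at any location. The learner has to reject all possible spikes.

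## 2 Smooth boundaries and other definitions

Fix integers $\alpha>d\ge1$. The input $X=(x,t)$ has the uniform distribution $\mu$ on $\mathcal X=[0,1]^d\times[-1,1]$. A learning problem is an arbitrary measurable regression function $\eta(x,t)=\mathbb E[Y\mid X=(x,t)]$, where $Y\in\{\pm1\}$. The sample $S_m$ consists of $m$ independent examples.

A boundary $f:[0,1]^d\to[-1,1]$ defines the classifier $h_f$ that equals $+1$ exactly when $t>f(x)$. Write $R_\eta(f)=\Pr\{h_f(X)\ne Y\}$. Then

$$R_\eta(f)-R_\eta(f')=\frac12\int\!\!\int_{f'(x)}^{f(x)}\eta(x,t)\,dt\,dx.\tag{1}$$

For functions whose derivatives of order $\alpha-1$ are Lipschitz, let $\|f\|=\max_{|k|\le\alpha}\|\partial^kf\|_\infty$. Our two classes are

$$\mathcal H\triangleq\{f:\|f\|\le1\},\qquad \mathcal H_0\triangleq\Big\{f\in\mathcal H:\int f\ge0\Big\}.$$

The constraint in $\mathcal H_0$ says that $\mu\{h_f=+1\}\le1/2$. Both classes are compact in the supremum norm, so risk minimizers exist.

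Fix $\kappa\ge0$ and $0<c_0\le1/2$. Let $\mathcal P_\kappa$ be the set of problems for which some $f^*\in\mathcal H_0$ with $\|f^*\|\le1/2$ satisfies, almost everywhere,

$$\eta(x,t)\,h_{f^*}(x,t)\ge c_0|t-f^*(x)|^\kappa.\tag{2}$$

Here $h_{f^*}$ is the Bayes classifier, and so it is the best hypothesis in both classes. By (1) and Jensen's inequality, the excess loss class is Bernstein with $\beta=1/(1+\kappa)$.

Throughout, $c$ and $C$ are positive constants depending only on $\alpha,d,\kappa,c_0$, and $|A|$ is the Lebesgue volume of a region $A$. Fix a smooth, nonzero $\psi\ge0$ with compact support in $(0,1)^d$ and $\|\psi\|\le1/2$. For a cube $Q$ with side $\ell\le1$ and lowest corner $x_Q$, define the *bump*

$$\psi_Q(x)\triangleq\ell^\alpha\psi\big((x-x_Q)/\ell\big).$$

It satisfies $0\le\psi_Q\le\ell^\alpha$ and $\int\psi_Q=\ell^{\alpha+d}\int\psi$. A sum of bumps on disjoint cubes has norm at most $1/2$.

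## 3 Tracking the best hypothesis

A selective classifier is a pair $(h,g)$, where $h:\mathcal X\to\{\pm1\}$ predicts and $g:\mathcal X\to\{0,1\}$ selects. Its coverage is $\Phi(h,g)=\mathbb E g(X)$, and its risk $R(h,g)$ is the error probability of $h$ conditioned on $g(X)=1$.

We say that a learner *tracks* a class $\mathcal C$ if, for every $\eta$ and every risk minimizer $f^*\in\mathcal C$,

$$\Pr\{R(h,g)=R(h_{f^*},g)\}\ge1-\delta.\tag{3}$$

Zero coverage counts as equality. The learner may be randomized, and $h$ need not belong to the class. All results hold for any $1/m\le\delta\le1/8$. We study

$$r_m(\mathcal C)\triangleq\inf_{\text{learners tracking }\mathcal C}\ \sup_{\eta\in\mathcal P_\kappa}\mathbb E[1-\Phi(h,g)].$$

Equality (3) is the guarantee proved in [1, Theorem 5.5], and its proof there uses no noise condition. It is implied by *pointwise competitiveness* [3], which requires $h=h_{f^*}$ wherever $g=1$. Our strategy is pointwise competitive, so our rates hold for both notions. We make no lower bound claim for the weaker requirement $R(h,g)\le R(h_{f^*},g)$, which [1] calls weak optimality.

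## 4 A learning strategy

A low-error set measures every hypothesis against one global tolerance. A hypothesis can then offset a tall spike by fitting noise elsewhere. To prevent this we test the labels locally, and retain only hypotheses that are exactly optimal for some problem passing the tests.

Let $\mathcal A$ consist of the sets $\{(x,t)\in\mathcal X:x\in Q,\ p(x)<t\le p'(x)\}$, where $Q$ is an axis-parallel cube and $p,p'$ are polynomials of degree less than $\alpha$. Its VC dimension is bounded in terms of $\alpha$ and $d$.

We use the relative deviation inequality of Vapnik and Chervonenkis in the form of [4, Lemma 1]. For a family with growth function $s(\cdot)$, with probability at least $1-\delta'$, the empirical frequency of every member $E$ is within $\epsilon\sqrt{P(E)}+\epsilon^2$ of $P(E)$, where $\epsilon^2=(4/m)\ln(8s(2m)/\delta')$. Apply this to the sets $A\times\{y\}$. For $\sigma\triangleq C\sqrt{\ln m/m}$ with a suitable $C$, with probability at least $1-1/m$,

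$$\Big|\frac2m\sum_{i=1}^mY_i\,\mathbb I(X_i\in A)-\int_A\eta\Big|\le\sigma\sqrt{|A|}+\sigma^2\quad\text{for all }A\in\mathcal A.\tag{4}$$

Call any regression function satisfying (4) *plausible*.

---

**Strategy 1** Tracking by plausible minimizers

**Input:** $S_m$ and a class $\mathcal C$
**Output:** a selective classifier $(h,g)$

1. Let $G$ be the set of all $f$ that minimize $R_{\eta'}$ over $\mathcal C$ for some plausible $\eta'$.
2. If $G$ is empty, reject everything. Otherwise let $h=h_f$ for any $f\in G$.
3. Reject $(x,t)$ exactly when $\inf_{f\in G}f(x)\le t\le\sup_{f\in G}f(x)$.

---

When the true $\eta$ is plausible, $G$ contains all its minimizers. Hence Strategy 1 is pointwise competitive with probability at least $1-1/m$, for every $\eta$. We do not claim that it can be implemented efficiently.

## 5 Analysis

Throughout this section $\eta\in\mathcal P_\kappa$ has Bayes boundary $f^*$, and both $\eta$ and $\eta'$ are plausible. Extend $\xi=\eta-\eta'$ by zero to $|t|>1$, and put

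$$I_Q(f,f')\triangleq\int_Q\int_{f'(x)}^{f(x)}\xi\,dt\,dx.$$

We omit $Q$ when it is the unit cube. For $A\in\mathcal A$, the quantity $|\int_A\xi|$ is at most $2\sigma\sqrt{|A|}+2\sigma^2$ and also at most $2|A|$. It is therefore at most $4\sigma\sqrt{|A|}$. For polynomials $p,p'$ of degree less than $\alpha$ this gives

$$|I_Q(p,p')|\le8\sigma\Big(\int_Q|p-p'|\Big)^{1/2}.\tag{5}$$

**Lemma 5.1.** *Let $f,f'\in\mathcal H$, let $Q$ be a dyadic cube of side $w$, and let $0<\tau\le w^\alpha$. If $\int_Q|f-f'|\le2\tau|Q|$, then*

$$|I_Q(f,f')|\le C\sigma|Q|\,\tau^{(1-\rho)/2}.$$

*Proof.* Let $b\le w$ be the smallest dyadic side with $b^\alpha\ge\tau$, and let $b_j=2^{-j}b$. Define $p_j$ by replacing $f$, on each dyadic cube of side $b_j$, with its Taylor polynomial of degree $\alpha-1$ at the center. Define $p_j'$ likewise from $f'$. The approximation errors are at most $Cb_j^\alpha$.

Summing (5) over the subcubes of $Q$ and applying Cauchy–Schwarz,

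$$|I_Q(p_0,p_0')|\le C\sigma|Q|b^{(\alpha-d)/2},\qquad |I_Q(p_{j+1},p_j)|\le C\sigma|Q|b_j^{(\alpha-d)/2},$$

and similarly for $p_j'$. Since $\xi$ is bounded, $I_Q(f,p_j)$ and $I_Q(f',p'_j)$ tend to zero. Since $\alpha>d$, the telescoping sum is at most $C\sigma|Q|b^{(\alpha-d)/2}$. Finally, $b^\alpha\le2^\alpha\tau$. $\square$

The next lemma is the standard Landau–Kolmogorov inequality on a cube.

**Lemma 5.2.** *Suppose that $\|u\|\le2$, and that $|u|\le(2w)^\alpha$ on a cube $Q\subseteq[0,1]^d$ of side $w$. Then $|\partial^ku|\le Cw^{\alpha-|k|}$ on $Q$ for $|k|\le\alpha$. If also $|u(x_0)|\ge sw^\alpha$ for some $x_0\in Q$ and $s>0$, then $u$ has constant sign and $|u|\ge sw^\alpha/2$ on a subcube of side $csw$.*

*Proof.* On $Q$, each $\partial^ku$ is within $Cw^{\alpha-|k|}$ of the corresponding derivative of a Taylor polynomial of degree $\alpha-1$. In particular, this polynomial is bounded by $Cw^\alpha$. Rescaling $Q$ to the unit cube and using equivalence of norms on polynomials proves the first claim. The gradient bound gives the second. $\square$

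We now show that the largest deviation of a hypothesis from $f^*$ can be reduced locally, even if the hypothesis saturates the smoothness bound.

**Lemma 5.3.** *Let $f\in\mathcal H$ and $M=\|f-f^*\|_\infty>0$. There is $f_1\in\mathcal H$ such that*

$$R_\eta(f)-R_\eta(f_1)\ge cM^{1+\rho+\kappa},\qquad\|f-f_1\|_1\le CM^{1+\rho},\qquad|I(f,f_1)|\le C\sigma M^{(1+\rho)/2}.$$

*Proof.* Let $u=f-f^*$ and $|u(x_0)|=M$. As $M\le3/2$, there is a smallest dyadic side $w\le1$ with $w^\alpha\ge M/2$, and $w^\alpha$ is comparable to $M$. Lemma 5.2 gives $|\partial^ku|\le Cw^{\alpha-|k|}$ everywhere. For $0<\epsilon\le1$ define

$$\varphi(x)=\exp\Big(-\epsilon\sqrt{1+|x-x_0|^2/w^2}\Big),\qquad f_1=f-\varphi u.$$

For $1\le|j|\le\alpha$ we have $|\partial^j\varphi|\le C\epsilon w^{-|j|}\varphi$. By the Leibniz rule, for $|k|\le\alpha$,

$$|\partial^kf_1|\le(1-\varphi)|\partial^kf|+\varphi|\partial^kf^*|+C\epsilon\varphi w^{\alpha-|k|}\le1-\varphi/2+C\epsilon\varphi.$$

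Fix $\epsilon$ to be a constant small enough that $f_1\in\mathcal H$.

The function $f_1$ lies between $f$ and $f^*$. From (1), (2) and the inequality $1-(1-\varphi)^{1+\kappa}\ge\varphi$,

$$R_\eta(f)-R_\eta(f_1)\ge c\int\varphi|u|^{1+\kappa}\ge cM^{1+\kappa}w^d.$$

The last step applies Lemma 5.2 to a cube of side $w$ containing $x_0$. Since $w^d$ is comparable to $M^\rho$, this is the first claim. The second follows from $\int\varphi\le Cw^d$.

For the third, apply Lemma 5.1 to each dyadic cube $Q$ of side $w$, with $\tau=w^\alpha\sup_Q\varphi$. By exponential decay, $\sum_Q(\sup_Q\varphi)^{(1-\rho)/2}\le C$. Hence $|I(f,f_1)|\le C\sigma w^dw^{\alpha(1-\rho)/2}\le C\sigma M^{(1+\rho)/2}$. $\square$

This modification may violate the budget. The next two lemmas restore it without increasing the risk. Write $u_-=\max\{-u,0\}$.

**Lemma 5.4.** *If $\|u\|\le2$ and $\int u<0$, there is $\chi$ with $0\le\chi\le u_-$, $\|\chi\|\le1/2$ and $\int\chi\ge c\|u\|_1$.*

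*Proof.* We use a Calderón–Zygmund stopping rule. Consider the maximal dyadic cubes $Q$ for which $\sup_Q|u|\ge\ell_Q^\alpha$, where $\ell_Q$ is the side. They are disjoint and cover $\{u\ne0\}$ up to a null set. Each satisfies $\sup_Q|u|\le(2\ell_Q)^\alpha$, by maximality or, for the unit cube, because $|u|\le2$. By Lemma 5.2, $\int_Q|u|$ is comparable to $\ell_Q^{\alpha+d}$.

Call $Q$ *good* if $\int_Qu_-\ge\frac14\int_Q|u|$. Since $\int u_-\ge\frac12\|u\|_1$, the good cubes carry at least a quarter of $\|u\|_1$. Choose finitely many that carry at least an eighth.

In each chosen cube, $u\le-c\ell_Q^\alpha$ at some point. Lemma 5.2 then gives a subcube $Q'$, whose side is a small constant multiple of $\ell_Q$, with $\psi_{Q'}\le u_-$. This bump has integral at least $c\int_Q|u|$. Let $\chi$ be the sum of these bumps. $\square$

**Lemma 5.5.** *For $f\in\mathcal H_0$ and $f_1\in\mathcal H$ there is $f_2\in\mathcal H_0$ with $R_\eta(f_2)\le R_\eta(f_1)$ and $\|f_2-f_1\|_1\le C\|f-f_1\|_1$.*

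*Proof.* Let $v=-\int f_1$, so that $v\le\|f-f_1\|_1$. If $v\le0$, take $f_2=f_1$. Otherwise $u=f_1-f^*$ has negative integral. Take $\chi$ from Lemma 5.4 and set $\lambda=v/\int\chi$.

If $\lambda>1/2$, then $\|u\|_1\le Cv$, and $f_2=f^*$ works. If $\lambda\le1/2$, let

$$f_2=(1-\lambda)f_1+\lambda(f^*+\chi).$$

By convexity $\|f_2\|\le1$, and $\int f_2\ge-(1-\lambda)v+v\ge0$. Since $0\le\chi\le u_-$ and $\lambda\le1/2$, the function $f_2-f^*=(1-\lambda)u+\lambda\chi$ lies between $0$ and $u$. Thus $R_\eta(f_2)\le R_\eta(f_1)$ by (1) and (2). Finally, $\|f_2-f_1\|_1\le2\lambda\|u\|_1\le Cv$. $\square$

From now on we denote

$$a\triangleq1+\rho+2\kappa,\qquad a_0\triangleq(1+\rho)^2+2\kappa.$$

**Theorem 5.6.** *Let $\eta\in\mathcal P_\kappa$. With probability at least $1-1/m$, Strategy 1 rejects mass at most $C(\ln m/m)^{1/a}$ when run with $\mathcal H$, and at most $C(\ln m/m)^{1/a_0}$ when run with $\mathcal H_0$. Consequently,*

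$$r_m(\mathcal H)\le C\Big(\frac{\ln m}m\Big)^{1/a},\qquad r_m(\mathcal H_0)\le C\Big(\frac{\ln m}m\Big)^{1/a_0}.$$

*Proof.* Suppose that $\eta$ is plausible. Let $f\in G$ minimize $R_{\eta'}$ for a plausible $\eta'$, and suppose $M=\|f-f^*\|_\infty>0$. For any $f'$ in the class, optimality of $f$ and (1) give

$$R_\eta(f)-R_\eta(f')\le\tfrac12I(f,f').\tag{6}$$

For $\mathcal H$, take $f'=f_1$ from Lemma 5.3. Then $cM^{1+\rho+\kappa}\le C\sigma M^{(1+\rho)/2}$, so $M^a\le C\sigma^2$.

For $\mathcal H_0$, apply Lemma 5.5 to this $f_1$ and take $f'=f_2$. The left side of (6) is still at least $cM^{1+\rho+\kappa}$, and $\|f-f_2\|_1\le CM^{1+\rho}$. Lemma 5.1 on the unit cube, with $\tau=\|f-f_2\|_1/2$, yields

$$cM^{1+\rho+\kappa}\le C\sigma M^{(1+\rho)(1-\rho)/2}.$$

This is $M^{a_0}\le C\sigma^2$.

In both cases the rejected mass is at most $\sup_{f\in G}\|f-f^*\|_\infty$. The event that $\eta$ is not plausible adds at most $1/m$ to the expectation. $\square$

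## 6 Lower bounds and the price of the budget

We first show that equality of risks forces agreement with *every* minimizer. The proof invokes (3) only for problems with a unique minimizer, so our lower bounds do not depend on how ties are treated in the definition of tracking.

**Lemma 6.1.** *If a learner tracks $\mathcal C$, then for every $\eta$ and every minimizer $f\in\mathcal C$,*

$$\Pr\big\{\mu\{g=1,\ h\ne h_f\}>0\big\}\le\delta.$$

*Proof.* For $0<s<1$ let $\eta_s=(1-s)\eta+sh_f$. Its unique minimizer, up to null sets, is $f$. The sample laws under $\eta$ and $\eta_s$ are within total variation $ms$.

For a fixed output $(h,g)$, the quantity $\Phi(h,g)\,[R(h,g)-R(h_f,g)]$ under $\eta_s$ equals

$$(1-s)v+s\,\mu\{g=1,\ h\ne h_f\},$$

where $v$ is its value under $\eta$. On the event $E$ in the statement, this vanishes for at most one $s$. Take $k$ distinct values of $s$ in $(0,s_0)$ and add the failure probabilities in (3). We get $(k-1)\Pr_\eta(E)\le k(\delta+ms_0)$. Let $k\to\infty$ and $s_0\to0$. $\square$

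To hide regions that favor the positive label, we need two priors with many equal moments, only one of which takes a positive value.

**Lemma 6.2.** *For every integer $K\ge1$ there are distributions $\pi_0$ on $[-L,-1]$ and $\pi_1$ on $[-L,-1]\cup\{1\}$ with the same first $K$ moments. Writing $q=\pi_1(\{1\})$, we can have either*

*(i) $L=2$ and $q\ge17^{-K}$, or*

*(ii) $L=(K+1)^2$ and $q\ge1/(8(K+1))$.*

*Proof.* Given $K+1$ distinct nodes $z_i\in[-L,-1]$, Lagrange interpolation gives weights $\omega_i=\prod_{j\ne i}(1-z_j)/(z_i-z_j)$ with $p(1)=\sum_i\omega_ip(z_i)$ whenever $\deg p\le K$. Put the positive weights in one measure. Put the absolute values of the negative weights, together with a unit atom at $1$, in another. These measures have equal mass and equal first $K$ moments. After normalization, $q\ge1/\sum_i|\omega_i|$.

For (i), take $z_i=-1-i/K$ for $0\le i\le K$. Then

$$\sum_i|\omega_i|\le\sum_i\frac{(3K)^K}{i!\,(K-i)!}=\frac{(6K)^K}{K!}\le17^K.$$

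For (ii), take $z_i=-i^2$ for $1\le i\le n=K+1$. Since $\prod_{j\ge1}(1+j^{-2})<4$,

$$|\omega_i|\le4\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{8\,(n!)^2}{(n-i)!\,(n+i)!}\le8.\qquad\square$$

Partition $[0,1]^d$ into $N$ equal cubes $Q_1,\dots,Q_N$. Choose a depth $D$, a height $T$ and a margin $\gamma$, with $0<D\le T\le1$ and $0<\gamma\le1/L$. For $z\in[-L,1]^N$ define

$$\eta_z(x,t)\triangleq\begin{cases}\gamma z_i,&x\in Q_i,\ -D\le t\le0;\\ \gamma,&0<t\le T;\\ \operatorname{sign}(t),&\text{otherwise.}\end{cases}$$

For $j\in\{0,1\}$, let $\mathbb P_j$ be the law of the sample when the $z_i$ are drawn independently from $\pi_j$. Under $\pi_0$ the Bayes boundary is always the zero function, and only the noise level varies between cells.

**Lemma 6.3.** *If $\Lambda\triangleq L^2\gamma^2mD/N\le1$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le N\Lambda^{(K+1)/2}$.*

*Proof.* Condition on the inputs. Labels in different cells $Q_i\times[-D,0]$ are independent, and the remaining labels have the same law under both priors. It suffices to add the total variation distances of the cells.

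If a cell contains $n$ inputs, the density of its labels relative to the uniform law on $\{\pm1\}^n$ is

$$\mathbb E\prod_{j=1}^n(1+\gamma z_iy_j)=\sum_{S\subseteq[n]}\gamma^{|S|}\,\mathbb E\big[z_i^{|S|}\big]\prod_{j\in S}y_j.$$

The terms with $|S|\le K$ agree under the two priors. By Cauchy–Schwarz and Parseval, the squared total variation distance is at most $\sum_{k>K}\binom nk(L\gamma)^{2k}$. Since $\mathbb E\binom nk\le(mD/N)^k/k!$, its expectation is at most $\sum_{k>K}\Lambda^k/k!\le\Lambda^{K+1}$. Jensen's inequality completes the proof. $\square$

The following lemma is the point at which the budget acts.

**Lemma 6.4.** *Let $\mathcal C$ contain the zero function, with $\int f\ge0$ for all $f\in\mathcal C$. Assume*

$$\Lambda\le1,\qquad N\Lambda^{(K+1)/2}\le1/8,\qquad qN\ge32.\tag{7}$$

*Let $B\subseteq\mathcal X\cap\{t>0\}$. Suppose that for every $J\subseteq[N]$ with $|J|\ge qN/2$ there is $f_J\in\mathcal C$ whose graph lies above $B$ and which satisfies*

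$$\int f_J=0,\qquad-D\sum_{i\in J}\mathbb I_{Q_i}\le f_J\le T.$$

*Then every learner tracking $\mathcal C$ rejects almost all of $B$ with $\mathbb P_0$-probability at least $1/2$.*

*Proof.* Draw $z$ from $\pi_1^N$ and let $J=\{i:z_i=1\}$. By Chebyshev's inequality, $|J|\ge qN/2$ with probability at least $7/8$. Fix such a $z$.

We have $\eta_z\ge\gamma$ for $t>0$ and $\eta_z\le\gamma$ for $t\le0$. By (1), every $f\in\mathcal C$ satisfies

$$R_{\eta_z}(f)-R_{\eta_z}(0)\ge\frac\gamma2\int f\ge0.$$

Between $0$ and $f_J$ the function $\eta_z$ equals $\gamma$, so both inequalities are equalities for $f_J$. Thus $0$ and $f_J$ are both minimizers, and they disagree on all of $B$.

By Lemma 6.1, the learner rejects almost all of $B$ except with probability $2\delta\le1/4$. This event therefore has $\mathbb P_1$-probability at least $5/8$, and Lemma 6.3 transfers it to $\mathbb P_0$. $\square$

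**Theorem 6.5.** *For all sufficiently large $m$,*

$$r_m(\mathcal H_0)\ge m^{-1/a_0}\cdot\begin{cases}e^{-C\sqrt{\ln m}},&\kappa=0;\\(\ln m)^{-C},&\kappa>0.\end{cases}$$

*Proof.* For a dyadic side $w$ to be chosen, set $T=w^\alpha$ and $\gamma=T^\kappa/2$. Let $b$ be the smallest dyadic side with $qb^\alpha\ge2w^{\alpha+d}$, and set $D=b^\alpha$ and $N=b^{-d}$. Then $D$ is comparable to $T^{1+\rho}/q$. Since $\rho<1$,

$$\Lambda=L^2\gamma^2mD^{1+\rho}\le CL^2q^{-2}\,mT^{a_0}.$$

If $\kappa=0$, use Lemma 6.2(i) with $K=\lceil\sqrt{\ln m}\rceil$, and take the largest $w$ with $mT^{a_0}\le e^{-11K}$. Then $L\gamma=1$, and $\Lambda\le e^{-4K}$ for large $m$.

If $\kappa>0$, use Lemma 6.2(ii) with $K=\lceil4\ln m\rceil$, and take the largest $w$ with $mT^{a_0}\le(\ln m)^{-7}$. Then $L\gamma\le1$ and $\Lambda\le1/e$ for large $m$.

In both cases $\Lambda^{(K+1)/2}\le m^{-2}$, $q=m^{-o(1)}$ and $T=m^{-1/a_0+o(1)}$. It follows that $D=o(T)$ and $N=m^{\rho(1+\rho)/a_0+o(1)}$. The exponent $\rho(1+\rho)/a_0$ lies strictly between $0$ and $1$, so (7) holds for large $m$.

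Let $W$ be any dyadic cube of side $w$. For $|J|\ge qN/2$ put

$$f_J=\psi_W-\frac{w^{\alpha+d}}{|J|\,b^{\alpha+d}}\sum_{i\in J}\psi_{Q_i}.$$

By the choice of $b$, the coefficient of the sum is at most $1$. Hence $\|f_J\|\le1$ and $\int f_J=0$, and Lemma 6.4 applies to

$$B_W=\{(x,t):x\in W,\ 0<t<\psi_W(x)-D\}.$$

The sets $B_W$ are disjoint, and their total $\mu$-mass is at least $\frac12(T\int\psi-D)\ge cT$. So the expected rejected mass under $\mathbb P_0$ is at least $cT$.

For every $z$ in the support of $\pi_0^N$, condition (2) holds with $f^*=0$, because $D\le T$ and $\gamma=T^\kappa/2$. Some $\eta_z\in\mathcal P_\kappa$ therefore has expected rejected mass at least $cT$. Substituting the value of $T$ proves the theorem. $\square$

Without the budget, a standard argument with independent bumps matches Theorem 5.6 up to a constant.

**Theorem 6.6.** *For all sufficiently large $m$, $r_m(\mathcal H)\ge c(\ln m/m)^{1/a}$.*

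*Proof.* Let $w$ be the largest dyadic side for which $T=w^\alpha$ satisfies $mT^a\le c_1\ln m$, where $c_1$ is a small constant. Give each of the $n=w^{-d}$ dyadic cubes $W$ of side $w$ an independent fair bit $\zeta_W\in\{0,1\}$, and let $f^*=\sum_W\zeta_W\psi_W$. With $\gamma=T^\kappa/2$, set $\eta=\gamma h_{f^*}$ for $0<t\le T$, and $\eta=h_{f^*}$ elsewhere. For large $m$ these problems belong to $\mathcal P_\kappa$.

The bit $\zeta_W$ affects only the region $\{0<t<\psi_W(x)\}$, whose mass $p$ satisfies $p\le T^{1+\rho}$ and $np\ge cT$. Given the sample, the bits are independent. The absolute posterior log-odds of a bit are at most $3\gamma$ times the absolute sum of the labels in its region. Their expectation is therefore at most

$$3\big(\gamma^2mp+\gamma\sqrt{mp}\big)\le(\ln n)/100,$$

for small $c_1$ and large $m$. Call a bit *ambiguous* if its absolute log-odds are at most $\frac12\ln n$. By two applications of Markov's inequality, at least $3n/4$ bits are ambiguous with probability at least $0.92$.

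Suppose this happens and the learner accepts positive mass in at least $n/2$ regions. To agree almost everywhere with $h_{f^*}$ on the accepted set, it must guess at least $n/4$ ambiguous bits. The posterior probability of doing so is at most $(1-1/(2\sqrt n))^{n/4}=o(1)$.

By Lemma 6.1, the learner accepts positive mass in that many regions with probability at most $\delta+0.08+o(1)\le1/2$. Its expected rejected mass, averaged over the bits, is at least $np/4\ge cT$. $\square$

The slow rate in Theorem 6.5 is caused by the agnostic guarantee. If (3) were required only on $\mathcal P_\kappa$, we could run Strategy 1 with $\mathcal H$, choose $h$ from $G\cap\mathcal H_0$, and obtain the fast rate for $\mathcal H_0$ as well.

## 7 An example of finite VC dimension

The same effect occurs within the original scope of [1, Theorem 5.5]. Take $d=1$ and divide $[0,1]$ into $N$ equal intervals $Q_i$, viewed as groups. Let $\mathcal G_N$ consist of the boundaries that are constant on each group, and let $\mathcal G_{N,0}$ be the subclass with $\int f\ge0$. These are group-specific thresholds, without and with a shared budget.

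Both classes have VC dimension at most $N$. Both have $\theta\le2N$, since $\|f-f'\|_\infty\le N\|f-f'\|_1$. In this section, the supremum defining $r_m$ is over problems with $|\eta|\ge1/2$ and Bayes boundary in $\mathcal G_{N,0}$. These problems are $(1,2)$-Bernstein.

**Theorem 7.1.** *There are absolute constants $c,C$ such that, for all sufficiently large $N$ and all $m\ge8$,*

$$r_m(\mathcal G_N)\le\frac{CN\ln m}m,\qquad c\min\Big\{1,\frac{N^2e^{-C\sqrt{\ln N}}}m\Big\}\le r_m(\mathcal G_{N,0})\le\frac{CN^2\ln m}m.$$

*Proof.* For the upper bounds, run Strategy 1 with only constant polynomials in $\mathcal A$. Suppose $\eta$ is plausible. Let $f\in G$, and let $u_i$ be the value of $u=f-f^*$ on $Q_i$.

In $\mathcal G_N$ we may replace $f$ by $f^*$ on one group. Then (5) and (6) give $|u_i|/(2N)\le8\sigma\sqrt{|u_i|/N}$, so $\|u\|_\infty\le256N\sigma^2$.

In $\mathcal G_{N,0}$ we compare $f$ with $f^*$. Summing (5) over the groups gives $\|u\|_1/2\le8\sigma\sqrt{N\|u\|_1}$, so $\|u\|_\infty\le N\|u\|_1\le256N^2\sigma^2$.

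For the lower bound, use Lemma 6.2(i) with $K=\lceil\sqrt{\ln N}\rceil$, and set

$$\gamma=\frac12,\qquad D=\min\Big\{\frac{e^{-4K}N}m,\frac2{qN}\Big\},\qquad T=\frac{qND}2.$$

Then $\Lambda\le e^{-4K}$. For large $N$, condition (7) holds and $16D\le T\le1$. For each group $j$, Lemma 6.4 applies to $B=Q_j\times(0,T/2)$ with

$$f_J=T\,\mathbb I_{Q_j}-\frac T{|J|}\sum_{i\in J}\mathbb I_{Q_i}.$$

Summing over $j$, the expected rejected mass under $\mathbb P_0$ is at least $T/8$. Every problem drawn under $\pi_0$ has $|\eta|\ge1/2$ and Bayes boundary $0$, and $q\ge17^{-K}$ gives the stated bound. $\square$

In particular, there are sample sizes $m=N^{2-o(1)}$ at which tracking $\mathcal G_{N,0}$ requires rejecting constant mass, while tracking $\mathcal G_N$ requires at most $N^{-1+o(1)}$. Up to a subpolynomial factor, the product of the disagreement coefficient and the dimension is unavoidable for the budgeted class.

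## 8 Related work

Tracking was introduced for noise-free problems in [5] and for agnostic problems in [1]. Wiener and El-Yaniv [3] developed the pointwise formulation. Gelbhart and El-Yaniv [6] removed the Bernstein assumption, at the cost of a term proportional to the optimal risk. They also proved the closest converse that we know: for VC classes, a fast rejection rate implies a polylogarithmic disagreement coefficient. That converse does not determine polynomial exponents or the dependence on the dimension, and it does not separate the two classes of Section 7.

The disagreement coefficient is due to Hanneke [7]. Wang [2] showed that for smooth boundaries, under a slightly different normalization, it has order $\epsilon^{-d/(\alpha+d)}$ at scale $\epsilon$. The disagreement region of an $\epsilon$-ball then has mass $O(\epsilon^{1/(1+\rho)})$. The first two rows of our table are what this bound gives when $\epsilon=m^{-\beta/2}$, as in [1], and when $\epsilon=m^{-1/a}$, as in the localized analysis of empirical risk minimization [8, 9]. They are our calculations of the reach of these methods and are not stated in [1].

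The exponent $1/a$ is the classical one for estimating a well-specified boundary [8, 10], and margin conditions of the form (2) appear in [11]. Confidence regions for level sets are studied in [12]. For $\mathcal H$, our contribution is that this exponent is attained by a band that covers the best hypothesis under arbitrary misspecification. We are not aware of an earlier appearance of the exponent $1/a_0$ in this problem.

Several of our tools are borrowed. Bands obtained from multiscale tests are used in [13], and the cost of requiring validity over a larger model is a theme of [14]. Moment matching goes back to [15, 16]. Lemma 6.2, which hides an atom outside an interval, is close to the construction of [17]. Capacity constraints are standard in policy learning, where they have been analyzed in terms of regret [18].

## 9 Conclusion

For uniform inputs and smoothness $\alpha>d$, we found the optimal rejection exponents on $\mathcal P_\kappa$ for tracking smooth boundaries, with and without a budget. The two classes share the same best hypothesis and obey the same disagreement bound, yet the smaller one is polynomially harder to track. Under bounded noise, the localized version of the argument in [1] already has the best possible exponent for the budgeted class.

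Several questions remain. Our bounds for $\mathcal H_0$ differ by a factor $e^{O(\sqrt{\ln m})}$ under bounded noise, and by logarithmic factors otherwise. Lemma 5.3 uses the slack in $\|f^*\|\le1/2$, and we do not know whether an active smoothness constraint can itself behave like a budget. Finally, the optimal rates for these classes under the one-sided requirement of weak optimality are open.

## References

[1] R. El-Yaniv and Y. Wiener. Agnostic selective classification. In *NIPS*, 2011.

[2] L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *JMLR*, 12:2269–2292, 2011.

[3] Y. Wiener and R. El-Yaniv. Agnostic pointwise-competitive selective classification. *JAIR*, 52, 2015.

[4] S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. In *NIPS*, 2007.

[5] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 11:1605–1641, 2010.

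[6] R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. *JMLR*, 20, 2019.

[7] S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

[8] E. Mammen and A.B. Tsybakov. Smooth discrimination analysis. *Annals of Statistics*, 27, 1999.

[9] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34, 2006.

[10] A.P. Korostelev and A.B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[11] R.M. Castro and R.D. Nowak. Minimax bounds for active learning. *IEEE Trans. on Information Theory*, 54, 2008.

[12] E. Mammen and W. Polonik. Confidence regions for level sets. *Journal of Multivariate Analysis*, 122, 2013.

[13] L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9, 2003.

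[14] M.G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25, 1997.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[16] T.T. Cai and M.G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

[17] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

[18] T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 2018.
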